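# Co-Optimizing Defense Placement and Patrol Strategy over All Markov Chains: Sharp Asymptotics on Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patroller follows a Markov chain on $n$ nodes, an attacker who sees her position chooses when and where to strike, and a budget $B$ is divided into the attack durations of the nodes. On the complete graph, the best division is known when the patroller draws her positions independently. We remove this restriction and optimize jointly over all divisions and all first-order Markov chains on the nodes. Let $\beta=B/n^2$ and let $f$ be the fractional part of $1/\beta$. The optimal capture probability is
$$\beta-\Big(\sqrt{\beta^3f(1-f)}+o(1)\Big)\sqrt{\frac{\ln n}{n}}$$
as $n\to\infty$, uniformly for $n\le B\le n^2$. An even division of the budget and a circulant chain attain both terms. For complete bipartite graphs with equal sides and $3n\le B\le n^2$, the second term is larger by a factor $\sqrt2$.

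**Index Terms.** Markov chains, network flows, resource allocation, security games.

## I. Introduction

*Problem Description & Motivation:* A defender can protect a site by making an attack take longer or by patrolling the site more effectively. These decisions interact. A visit should arrive before an attack can finish, but a second visit soon after the first is largely wasted. A good patrol therefore needs regular timing, while its route must remain unpredictable to an observer. We determine how well these demands can be reconciled on large complete graphs when the patroller's only memory is her current position.

*Literature Review:* Duan, Paccagnan, and Bullo [2] studied Markov chain patrols with a common attack duration $\tau$. They bounded the capture probability by $\tau/n$ and attained this bound on complete graphs when $\tau$ divides $n$, by cycling through $\tau$ equal groups of nodes. For other $\tau<n$ they obtained a fraction $1-1/\mathrm e$ of the optimum.

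John, Díaz-García, Duan, Marden, and Bullo [1] introduced the joint choice of the chain and of durations $\tau_j$ with total $B$. Their main result [1, Theorem 6] is that an even division is optimal on complete graphs for chains of the form $P=\mathbf 1\pi^\top$. The resulting capture probability tends to $1-\mathrm e^{-\beta}$ when $B/n^2\to\beta$. A greedy, gradient-based method for the joint problem appears in [5].

Other work gives the patroller more memory. Brázdil et al. [3] proved the upper bound $(\sum_j1/\tau_j)^{-1}$ for history-dependent patrols. The strategies in [3], [4] use a clock, and those in [6] use hidden states. Such strategies are not admissible in the game of [1].

*Contributions:* We treat the problem of [1, Theorem 6] with no restriction on the transition matrix. Our results are asymptotic in $n$. They are:

1. circulant patrols whose capture probability approaches $\beta$ in place of $1-\mathrm e^{-\beta}$;
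2. a converse over all chains and all placements that matches the second-order term of these patrols, including its constant;
3. the corresponding expansion for complete bipartite graphs with equal sides.

The converse is the main work. It shows that integrality of network flows forces the timing of a near-optimal patrol to fluctuate. The argument adapts the martingale method of Aldous and Shepp [7] for absorption times and the change of measure used in Cramér's theorem [10].

## II. Preliminaries

We write $\{a\}$ for the fractional part of $a$ and $\pi(v)=\sum_x\pi_xv(x)$. "With high probability" (w.h.p.) means with probability $1-o(1)$. For $\beta\in(0,1]$ put
$$f=\{1/\beta\},\qquad \sigma^2=\beta^2f(1-f),\qquad c(\beta)=\sigma\sqrt\beta .$$
With $c(0)=0$, the function $c$ is continuous on $[0,1]$.

We use two standard results.

- *Bernstein's inequality.* A sum of independent centered variables, bounded in absolute value by $K$ and with total variance $V$, is at least $a>0$ with probability at most $\exp(-a^2/(2V+2Ka/3))$.
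- *Flow rounding.* Every real circulation on a finite digraph is a convex combination of integer circulations in which each arc value is rounded up or down. This follows from total unimodularity [8].

### A. Markov Chains

Let $(X_t)$ be a Markov chain on a set $\mathcal V$ of $n$ nodes with transition matrix $P$. Subscripts on $\mathbb P$ and $\mathbb E$ give the initial state or distribution. Put $T_j=\min\{t\ge1:X_t=j\}$, and let $R_j$ denote $T_j$ for the chain started at $j$.

If $P$ is irreducible with stationary distribution $\pi$, the expected number of visits to $x$ at times $0,\dots,R_j-1$ is $\pi_x/\pi_j$. In particular, $\mathbb ER_j=1/\pi_j$ [9].

### B. Stackelberg Game

Each move takes one period. For positive integer durations $\boldsymbol\tau=(\tau_j)$, the capture probability is
$$\mu(P,\boldsymbol\tau)=\min_{i,j}\mathbb P_i(T_j\le\tau_j).$$
As in [1], the complete digraph includes self-loops, so every stochastic matrix is admissible. The value of the joint problem is
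$$\mu^*(n,B)=\max\Big\{\mu(P,\boldsymbol\tau):\ P\text{ stochastic},\ \sum\nolimits_j\tau_j=B\Big\}.$$
A placement is *balanced* if every $\tau_j$ equals $\lfloor B/n\rfloor$ or $\lceil B/n\rceil$.

## III. Patrol Strategies Under a Budget

### A. Upper Bound for the Capture Probability

We first measure the slack in the bound $\mu\le\pi_j\tau_j$ of [1]. Define
$$N_j=\lceil R_j/\tau_j\rceil,\qquad Y_j=N_j\tau_j-R_j,\qquad \Delta_j=\tau_j-\mu/\pi_j .$$
We think of a return to $j$ as taking $N_j$ laps and arriving $Y_j$ periods early.

**Lemma 1 (Budget Identity).** *Given $(P,\boldsymbol\tau)$ with budget $B$ and capture probability $\mu>0$, we have $\mathbb P(N_j>\ell)\le(1-\mu)^\ell$ for integers $\ell\ge1$, and $0\le\mu\,\mathbb EY_j\le\Delta_j$. Moreover,*
$$B-\mu n^2=\sum_j\Big[\Delta_j+\mu\frac{(1-n\pi_j)^2}{\pi_j}\Big].\tag{1}$$
*In particular, $\mu^*(n,B)\le B/n^2$.*

*Proof.* The chain is irreducible because $\mu>0$. Given the past, each block of $\tau_j$ steps contains a visit to $j$ with probability at least $\mu$. This gives the tail bound and $\mathbb EN_j\le1/\mu$. Hence $\mathbb EY_j\le\tau_j/\mu-1/\pi_j$. Identity (1) follows from $\sum_j(1-n\pi_j)^2/\pi_j=\sum_j1/\pi_j-n^2$. ∎

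The bound $B/n^2$ also follows from [3]. What we need later is the control of $Y_j$.

### B. Stride Strategies

Label the nodes by $\mathbb Z/n\mathbb Z$. A *stride strategy* moves by $X_t=X_{t-1}+J_t$, where the strides $J_t$ are i.i.d. positive integers. Its transition matrix is circulant.

**Lemma 2 (Capture Probability for Stride Strategies).** *Given budgets $n\le B\le n^2$ with $B/n^2\to\beta\in[0,1]$, put $\tau=\lfloor B/n\rfloor$. There are stride strategies with*
$$\mu(P,\tau\mathbf 1)\ge\frac B{n^2}-(c(\beta)+o(1))\sqrt{\frac{\ln n}n}.$$
*If $c(\beta)>0$, one may use two consecutive stride lengths with mean*
$$m=\frac{n+d_0+\gamma\sqrt{\tau\ln n}}{\tau},\qquad d_0=\lceil\ln^2n\rceil,\tag{2}$$
*where $\gamma=\sqrt{\{n/\tau\}(1-\{n/\tau\})}$.*

*Proof.* Suppose first that $\beta>0$. Consider stride laws on a fixed finite set that converge to a law whose support has greatest common divisor one. Assume that their mean has the form (2), that $\gamma$ has a positive limit, and that $\operatorname{Var}J_1\le\gamma^2+O(\sqrt{\ln n/n})$.

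Let $u_d$ be the probability that some partial sum of the strides equals $d$. Then
$$\sum_{d\ge0}u_dz^d=\frac1{(1-z)Q(z)},\qquad Q(z)=\sum_{i\ge0}\mathbb P(J_1>i)z^i,\qquad Q(1)=m.$$
By the divisor condition, the limiting polynomial $Q$ has no zero in the closed unit disc. For large $n$, therefore, $|Q|$ is bounded away from zero on a fixed larger disc. Cauchy's estimate gives $|u_d-1/m|\le C\mathrm e^{-d/C}$ with $C$ independent of $n$.

Every target lies at a displacement $d\in(d_0,n+d_0]$ from the patroller. It is reached in time if some partial sum equals $d$ and $J_1+\dots+J_\tau\ge n+d_0$. By Bernstein's inequality, the second condition fails with probability at most
$$\exp\Big(-\frac{\gamma^2\ln n}{2\gamma^2+O(\sqrt{\ln n/n})}\Big)=O(n^{-1/2}).$$
Consequently
$$\mu\ge\frac1m-O(n^{-1/2})=\frac B{n^2}-(\gamma\beta^{3/2}+o(1))\sqrt{\frac{\ln n}n}.$$

If $c(\beta)>0$, the law in the statement meets these assumptions, and $\gamma\beta^{3/2}\to c(\beta)$.

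If $1/\beta=k$ is an integer, fix $\gamma\in(0,1/2)$. For $k=1$ use strides $1,2$ with mean (2). For $k\ge2$ use strides $k-1,k,k+1$ with mean (2) and $\mathbb P(J_1=k-1)=\gamma^2/4$. The variance tends to $0$ or to $\gamma^2/2$, so the estimate applies. Now let $\gamma$ tend to zero sufficiently slowly.

If $\beta=0$, use geometric strides with parameter $p=(\tau-\sqrt{\tau\ln\tau})/n$. Their partial sums include each positive integer independently with probability $p$. Hence
$$\mu\ge p\,\mathbb P(\mathrm{Bin}(n,p)<\tau)\ge p(1-\tau^{-1/2}).$$
The loss from $B/n^2$ is $O(\sqrt{\tau\ln n}/n)=o(\sqrt{\ln n/n})$. ∎

## IV. Return Times of Near-Optimal Strategies

Throughout this section, fix $\beta$ with $c(\beta)>0$ and a sequence of pairs $(P,\boldsymbol\tau)$ such that
$$n\to\infty,\qquad B/n^2\to\beta,\qquad B/n^2-\mu=O\big(\sqrt{\ln n/n}\big).\tag{3}$$
All estimates are uniform over the nodes and sets to which they apply. Put
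$$r=\lfloor\beta n\rfloor,\qquad L=n/\ln^3n,\qquad b=\sqrt n/\ln n .$$

We will show that a lap accumulates variance at rate at least $\sigma^2$ per step. A lap can be late only with probability $n^{-1/2+o(1)}$, so a typical lap must finish about $\sigma\sqrt{\beta n\ln n}$ periods early or more. Lemma 1 converts this into lost capture probability.

### A. Coverage

Call $j$ *regular* if its summand in (1) is at most $\sqrt n\ln n$. By (3), only $O(n/\sqrt{\ln n})$ nodes are irregular. For regular $j$, Lemma 1 gives
$$n\pi_j=1+o(1),\qquad \tau_j=(\beta+o(1))n,\qquad \mathbb EY_j=O(\sqrt n\ln n).\tag{4}$$
In particular, the irregular nodes have stationary mass $o(1)$.

**Lemma 3 (Coverage in One Lap).** *Given any node $x$ and any $A\subseteq\mathcal V$,*
$$\sum_y\Big|\sum_{t=1}^rP^t(x,y)-r\pi_y\Big|=o(n),\tag{5}$$
$$\mathbb E_x\Big|\,|A\cap\{X_1,\dots,X_r\}|-\beta|A|\,\Big|=o(n).\tag{6}$$

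*Proof.* Let $r'=r+o(n)$ be the largest duration of a regular node. Each regular $y$ is visited within $r'$ steps with probability at least $\mu=(1-o(1))r'\pi_y$. The measures $\sum_{t=1}^{r'}P^t(x,\cdot)$ and $r'\pi$ have equal total mass, so (5) follows.

The expected number of distinct nodes visited in $r'$ steps is at least $\mu(n-o(n))=r'-o(n)$. The expected number of repeat visits is therefore $o(n)$. Put $v=\mathbf 1_A-\pi(A)$. Since $r\pi(A)=\beta|A|+o(n)$, it remains to show that
$$\Gamma(x):=\mathbb E_x\Big|\sum_{t=1}^rv(X_t)\Big|=o(n).$$

Define
$$u=\frac1r\sum_{t=1}^rP^tv,\qquad w=\sum_{t=0}^{r-1}(1-t/r)P^tv .$$
By (5), $\|u\|_\infty\le\delta$ for some $\delta\to0$, and we may take $\delta\ge1/n$. We have $\|w\|_\infty\le r$ and $(I-P)w=v-u$. Applying $\sum_{t=0}^{r-1}P^t$ gives $\|w-P^rw\|_\infty\le2r\delta+2$. Since $P$ is a contraction on $L^2(\pi)$, for $\ell\le r$ we obtain
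$$\begin{aligned}
\mathbb E_\pi(w(X_r)-w(X_0))^2&=2\langle w,w-P^rw\rangle_\pi=O(\delta n^2),\\
\mathbb E_\pi(w(X_\ell)-P^\ell w(X_0))^2&\le\|w\|_\pi^2-\|P^rw\|_\pi^2=O(\delta n^2).
\end{aligned}\tag{7}$$

Under $\mathbb P_\pi$, the process
$$H_t=w(X_t)-w(X_0)+\sum_{i=0}^{t-1}(v-u)(X_i)$$
is a martingale with stationary increments. Also $H_\ell=w(X_\ell)-P^\ell w(X_0)+O(\ell)$. For $\ell=\lceil\sqrt\delta\,r\rceil$, the second line of (7) gives $\mathbb E_\pi H_\ell^2=O(\ell^2)$. Thus $\mathbb E_\pi H_r^2=(r/\ell)\mathbb E_\pi H_\ell^2=o(n^2)$. Together with the first line of (7), this yields $\pi(\Gamma)=o(n)$.

Finally, $\Gamma\le r$ and $\Gamma(x)\le2t+P^t\Gamma(x)$. Fix $\eta\in(0,1)$, average over $1\le t\le\eta r$, and use (5). The result is $\Gamma(x)\le2\eta r+o(n)$, and $\eta$ is arbitrary. ∎

### B. Variance of Travel Times

Put $\alpha=1-1/L$ and $G(x,y)=\sum_{t\ge1}\alpha^tP^t(x,y)$. For typical pairs, this sum is concentrated near one time and has undiscounted weight about $\beta$ there.

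**Lemma 4 (Discounted Visit Counts).** *Given a positive integer random variable $U$, independent of the chain, with $\mathbb EU\le2L$ and $\max_t\mathbb P(U=t)\le1/L$, we have*
$$\alpha^{-U}G(X_0,X_U)\to\beta\quad\text{in probability under }\mathbb P_\pi .$$

*Proof.* Fix a regular $y$, and write $\|t\|$ for the distance from $t$ to $\tau_y\mathbb Z$. Choose an integer $d(x)$ minimizing $\mathbb E_x\|T_y-d\|$, and call the minimum $\varepsilon(x)$.

At any time $t<R_y$ of an excursion from $y$, the conditional mean of $\|R_y\|$ is at least $\varepsilon(X_t)$. Summing over $t$ gives
$$\pi(\varepsilon)\le\pi_y\mathbb E\big[R_y\|R_y\|\big]\le\pi_y\tau_y\mathbb E[N_yY_y]=O(\sqrt n\ln^3n).$$
For the last step, split at $N_y=\ln^2n$ and use (4), the bound $Y_y\le\tau_y$, and the geometric tail of $N_y$.

Let $I(x)=\{1\le t\le\tau_y:\|t-d(x)\|\le n^{3/4}\}$. Let $a(x)$ be the sum of $P^t(x,y)$ over $I(x)$, and $a'(x)$ the sum over the rest of $[1,\tau_y]$. Then
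$$a(x)\ge\mathbb P_x(T_y\in I(x))\ge\mu-n^{-3/4}\varepsilon(x),\qquad \pi(a+a')=\mu+\pi_y\Delta_y .$$
Thus $\rho=|a-\mu|+a'$ satisfies
$$\pi(\rho)\le\pi_y\Delta_y+2n^{-3/4}\pi(\varepsilon)=O(n^{-1/5}).$$
Write $I_y,\rho_y$ to show the dependence on $y$.

W.h.p., $y=X_U$ is regular and $2n^{3/4}<U\le L\ln\ln n$. The probability that this occurs while $U\notin I_y(X_0)$ or $\rho_y(X_0)>n^{-1/10}$ is at most
$$\frac1L\sum_{y\text{ regular}}\sum_x\pi_x\big(\rho_y(x)+\mathbf 1\{\rho_y(x)>n^{-1/10}\}\big)=O(n^{-1/10}\ln^3n).$$
Outside these exceptional events, every element of $I_y(X_0)$ is within $2n^{3/4}=o(L)$ of $U$. Hence
$$G(X_0,y)=\alpha^U(\mu+o(1))+O(n^{-1/10})+O(L\alpha^{\tau_y}).$$
The last two terms are negligible because $\alpha^U\ge\ln^{-2}n$ and $\tau_y/L\sim\beta\ln^3n$. ∎

The next lemma concerns arbitrary absorbing chains and is the source of the constant $c(\beta)$. We state it for the truncated variance
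$$\operatorname{Var}_b(D)=\inf_{h\in\mathbb R}\mathbb E\min\{(D-h)^2,b^2\},$$
since ordinary variance could be due to very rare deviations.

**Lemma 5 (Variance Forced by Integrality).** *Given a sequence of finite Markov chains, each started at a fixed state $x$ and absorbed in a state $\dagger\ne x$ at time $D$, let $g(z)$ be the expected number of visits to $z\ne\dagger$. If $\mathbb ED^2=O(L^2)$ and $\sum_z\operatorname{dist}(g(z),\beta\mathbb Z)=o(L)$, then*
$$\operatorname{Var}_b(D)\ge\sigma^2\,\mathbb ED-o(L).$$

*Proof.* Discard the states not reachable from $x$.

**Step 1: a potential.** Define the continuously differentiable function
$$\Psi(u)=\begin{cases}u^2,&|u|\le b/2,\\ b^2/2-(b-|u|)^2,&b/2\le|u|\le b,\\ b^2/2,&|u|\ge b.\end{cases}$$
It satisfies $\Psi(u)\le\min\{u^2,b^2\}$, and $\Psi''\ge-2$ almost everywhere.

Put $\Phi_z(u)=\mathbb E_z\Psi(D-u)$. Let $h(z)$ be a minimizer of $\Phi_z$ and $W(z)$ its minimum, so $h(\dagger)=W(\dagger)=0$. It suffices to prove the bound for $W(x)$, and we may assume $W(x)\le\mathbb ED=O(L)$.

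For a transition $e=(z,z')$ with $z\neq\dagger$, set
$$\xi_e=h(z)-h(z')-1,\qquad q_e=\Phi_{z'}(h(z')+\xi_e)-W(z')\ge0 .$$
Conditioning on the first step gives $W(z)=\mathbb E_z[q_{(z,X_1)}+W(X_1)]$. Thus $W(x)$ is the expected sum of $q_e$ along the path.

**Step 2: a quadratic lower bound.** The process $\Phi_{X_t}(h(x)-t)$, stopped at $D$, is a nonnegative martingale with mean $W(x)$. Put $\delta=\sqrt L/b\to0$, and let $\mathcal A$ be the event that this martingale never exceeds $\delta b^2$. Doob's inequality gives $\mathbb P(\mathcal A^c)=O(\delta)$.

If $\Phi_z(u)\le\delta b^2$, then $\mathbb P_z(|D-u|>b/16)\le256\delta$. On $\mathcal A$, this applies at $z=X_t$ to both $u=h(x)-t$ and $u=h(z)$. For large $n$ it follows that
$$|h(X_t)-h(x)+t|\le b/8\qquad(0\le t\le D).\tag{8}$$
Hence $|\xi_e|\le b/4$ along the path. At each visited $z$, we also have $\Phi_z''\ge2(1-512\delta)$ almost everywhere within $b/4$ of $h(z)$. Since $\Phi_z'(h(z))=0$, we get $q_e\ge(1-512\delta)\xi_e^2$ along the path.

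Let $\varphi_e$ be the expected number of uses of $e$ given $\mathcal A$. We have shown that
$$W(x)\ge(1-o(1))\sum_e\varphi_e\xi_e^2.\tag{9}$$
The vector $\varphi$ is a unit flow from $x$ to $\dagger$. Let $g'(z)$ be its outflow at $z$. By Cauchy–Schwarz, $\mathbb E[D;\mathcal A^c]=o(L)$, so $\sum_z|g'(z)-g(z)|=o(L)$. Taking $t=D$ in (8) gives
$$h(x)=\sum_zg'(z)+O(b)=\mathbb ED+o(L).\tag{10}$$

**Step 3: rounding.** Close the flow $\varphi/\beta$ by a return arc from $\dagger$ to $x$. Split each $z\ne\dagger$ into two vertices joined by an arc carrying $g'(z)/\beta$. Flow rounding gives a random nonnegative integer flow $F$ on the transitions, with $\mathbb EF=\varphi/\beta$. Its value $K$ is a rounding of $1/\beta$, and its outflow at $z$ is a rounding of $g'(z)/\beta$.

An unbiased rounding of a number $a$ has mean absolute error at most $2\operatorname{dist}(a,\mathbb Z)$. By the hypothesis on $g$ and by (10), the total $|F|=\sum_eF_e$ therefore satisfies
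$$\mathbb E\big||F|-h(x)/\beta\big|=o(L).$$
Flow conservation gives $\sum_eF_e\xi_e=Kh(x)-|F|$. Put $\theta=\beta K-1$, so $|\theta|\le1$ and $\mathbb E\theta^2=\beta^2f(1-f)=\sigma^2$. The inequality $\xi_e^2\ge2\theta\xi_e-\theta^2$ yields
$$\sum_eF_e\xi_e^2\ge\theta^2h(x)/\beta-3\big||F|-h(x)/\beta\big|.$$
Take expectations and multiply by $\beta$ to get $\sum_e\varphi_e\xi_e^2\ge\sigma^2h(x)-o(L)$. Now apply (9) and (10). ∎

We return to the patrol. Let $D$ be an independent geometric time of mean $L$, so $\mathbb P(D=t)=\alpha^t/(L-1)$ for $t\ge1$. Let $D_{xy}$ have the law of $D$ given $X_0=x$ and $X_D=y$. Define
$$\zeta(x,y)=\max\{0,\ \sigma^2\mathbb ED_{xy}-\operatorname{Var}_b(D_{xy})\}.$$

**Lemma 6 (Variance Given Both Endpoints).** *We have $\mathbb E_\pi\zeta(X_0,X_D)=o(L)$.*

*Proof.* Given the endpoints $x,y$, the path $X_0,\dots,X_{D-1},\dagger$ is an absorbing Markov chain. It moves from $z$ to $z'$ with probability $\alpha P(z,z')G(z',y)/G(z,y)$, and to $\dagger$ with probability $\alpha P(z,y)/G(z,y)$. Its expected visit counts are
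$$g(z)=\mathbf 1\{z=x\}+\hat g_{xy}(z),\qquad \hat g_{xy}(z)=\frac{G(x,z)G(z,y)}{G(x,y)}.$$

Under $\mathbb P_\pi$, the endpoints have law $\pi_xG(x,y)/(L-1)$. Also $\operatorname{dist}(a,\beta\mathbb Z)\le a\min\{1,|1-\beta/a|\}$ for $a>0$. If $D'$ is an independent copy of $D$, averaging over the endpoints therefore gives
$$\mathbb E\sum_z\operatorname{dist}(g(z),\beta\mathbb Z)\le1+(L-1)\,\mathbb E_\pi\min\Big\{1,\Big|1-\frac{\beta}{\hat g_{X_0X_{D+D'}}(X_D)}\Big|\Big\}.$$
Apply Lemma 4 to the three factors of $\hat g$, with times $D$, $D'$, and $D+D'$. The powers of $\alpha$ cancel, so this $\hat g$ tends to $\beta$ in probability. The right side is thus $o(L)$.

Fix $C>0$. Since $\mathbb ED^2\le2L^2$, Markov's inequality gives a set of endpoint pairs of probability at least $1-2/C-o(1)$ on which $\mathbb ED_{xy}^2\le CL^2$ and the sum of distances is uniformly $o(L)$. Lemma 5, applied to the worst such pair for each $n$, gives $\zeta=o(L)$ on this set. By Cauchy–Schwarz, the other pairs contribute at most $L\sqrt{4/C+o(1)}$. Let $C\to\infty$. ∎

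### C. Early Returns

Fix $0<a<c(\beta)$ and put $s=a\sqrt{n\ln n}$.

**Lemma 7 (Returns After One Lap).** *Given a regular node $j$, we have $\mathbb P(\tau_j-s<R_j\le\tau_j)=o(1)$.*

*Proof.* Start the chain at $j$.

**Step 1: late visits are rare.** Suppose $j$ is visited during $(\tau_j,3\tau_j/2]$. Either the first return falls in this interval, or two returns occur by time $3\tau_j/2$. In both cases, the values of $Y_j$ for the first two excursions sum to at least $\tau_j/2$. By (4),
$$\mathbb P_j\big(X_t=j\text{ for some }t\in(\tau_j,3\tau_j/2]\big)=O(n^{-1/2}\ln n).\tag{11}$$

**Step 2: conditionally independent pieces.** Choose $\kappa\in(0,1)$ with $\kappa c(\beta)>a$. Mark each positive time independently with probability $1/L$. Let $D_1,D_2,\dots$ be the successive gaps, starting from time zero. Let $Z_i$ be the position at the $i$th mark, with $Z_0=j$. Put
$$M=\lfloor\kappa\beta n/L\rfloor,\qquad \Sigma=(Z_0,\dots,Z_M),\qquad S=D_1+\dots+D_M .$$
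Then $S/n\to\kappa\beta$ in mean square. Let $S+T$ be the first visit to $j$ after time $S$. Given $\Sigma$, the variables $D_1,\dots,D_M,T$ are independent, and $D_i$ has the law of $D_{Z_{i-1}Z_i}$.

Let $\psi_i(t)=\max\{-b,\min\{b,t-h_i\}\}$. By continuity, we can choose $h_i$, depending on $\Sigma$, so that $\mathbb E[\psi_i(D_i)\mid\Sigma]=0$. Then
$$V:=\sum_{i=1}^M\mathbb E[\psi_i(D_i)^2\mid\Sigma]\ge\sigma^2\mathbb E[S\mid\Sigma]-\sum_{i=1}^M\zeta(Z_{i-1},Z_i).$$
Put $\bar\zeta(x)=\mathbb E_x\zeta(x,X_D)\le L$. The terms of the last sum whose pieces start by time $r$ have expected total at most
$$\bar\zeta(j)+\frac1L\sum_{t=1}^rP^t\bar\zeta(j)=o(n),$$
by (5) and Lemma 6. Since $S\le r$ w.h.p., it follows that w.h.p.
$$V\ge(\kappa c(\beta)^2-o(1))n.\tag{12}$$

**Step 3: delaying the patrol.** Condition on a value of $\Sigma$ satisfying (12), and set $\lambda=\sqrt{\kappa\ln n/V}$. For other values of $\Sigma$ set $\lambda=0$. Note that $\lambda b\to0$.

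Let $\tilde D_i$ have density $1+\lambda\psi_i$ with respect to the conditional law of $D_i$. This density is nondecreasing, so we can couple the variables with $\tilde D_i\ge D_i$. Do so independently over $i$ and independently of $T$, and put $\tilde S=\sum_i\tilde D_i$.

Each $\psi_i$ is 1-Lipschitz, so
$$\tilde S-S\ge\sum_i\psi_i(\tilde D_i)-\sum_i\psi_i(D_i).$$
The two sums have conditional means $\lambda V$ and $0$, and conditional variances at most $2V$. By (12), $\lambda V\ge(\kappa c(\beta)-o(1))\sqrt{n\ln n}$. Since $\sqrt V=o(\lambda V)$, Chebyshev's inequality gives $\tilde S-S\ge s$ w.h.p. Also $\mathbb E[\tilde S-S\mid\Sigma]\le\lambda b\,\mathbb E[S\mid\Sigma]$, so $\tilde S-S\le\tau_j/2$ w.h.p.

Consider the likelihood ratio $\Lambda=\prod_i(1+\lambda\psi_i(\tilde D_i))$. We have $(1+u)\ln(1+u)=u+u^2/2+O(|u|^3)$ near zero. Hence $\ln\Lambda$ has conditional mean
$$(1/2+o(1))\lambda^2V=(\kappa/2+o(1))\ln n$$
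and conditional variance $O(\ln n)$. Thus $\Lambda\le n^{(1+\kappa)/4}$ w.h.p.

W.h.p. $S<\tau_j-s$, and in that case the event in the lemma implies $S+T=R_j$. Therefore
$$\begin{aligned}
\mathbb P(\tau_j-s<R_j\le\tau_j)
&\le o(1)+\mathbb P\big(\tilde S+T\in(\tau_j,3\tau_j/2],\ \Lambda\le n^{(1+\kappa)/4}\big)\\
&\le o(1)+n^{(1+\kappa)/4}\,\mathbb P\big(S+T\in(\tau_j,3\tau_j/2]\big).
\end{aligned}$$
This is $o(1)$ by (11), because $(1+\kappa)/4<1/2$. ∎

For the sharp constant, we also need a return after $\ell$ laps to be $\ell s$ periods early. We obtain this by cutting a long excursion into shorter ones.

**Lemma 8 (Slack at Typical Nodes).** *Given $\eta\in(0,1)$, let $A$ consist of $\lceil\eta n\rceil$ regular nodes with the smallest durations. Every regular $j\notin A$ satisfies $\Delta_j\ge(1-o(1))s$.*

*Proof.* Put $\tau_j^+=\max\{\tau_j,\max_{z\in A}\tau_z\}$ and
$$p_\ell=\max_{j\text{ regular}}\mathbb P\big(N_j=\ell,\ R_j>\ell(\tau_j^+-s)\big).$$
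We show by induction that $p_\ell\to0$ for each fixed $\ell$. Lemma 7 covers $\ell=1$.

Let $\ell\ge2$, fix a regular $j$, and let $\mathcal B$ be the event in the definition of $p_\ell$. Apply (6) at time zero to $A$. Apply it again at time $r$ to the part of $A$ visited during $[1,r]$. W.h.p., $(\beta^2\eta+o(1))n$ nodes of $A$ are visited in both $[1,r]$ and $(r,2r]$.

On $\mathcal B$ we have $R_j\ge2r-o(n)$, so all but $o(n)$ of these nodes are visited twice during $[1,R_j)$. Hence
$$\frac{\beta^2\eta n}2\big(\mathbb P(\mathcal B)-o(1)\big)\le\sum_{z\in A\setminus\{j\}}\mathbb P\big(\mathcal B,\ z\text{ is visited at least twice before }R_j\big).\tag{13}$$

Fix $z$ and remove the loop between its first two visits. This produces an excursion from $j$ and an excursion from $z$. The map is injective, since the loop can be reinserted at the first visit to $z$. The probability of the original excursion is the product of the probabilities of the two pieces. The summand in (13) is therefore at most
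$$\mathbb P\big(\ell(\tau_j^+-s)<R_j+R_z\le\ell\tau_j\big),$$
where $R_j$ and $R_z$ are now independent.

On this event, $R_j+R_z=(\ell\beta+o(1))n$. By (4), $Y_j+Y_z\le n^{3/4}$ w.h.p., which then forces $N_j+N_z=\ell$. Since $\tau_z^+\le\tau_j^+$, at least one $i\in\{j,z\}$ has $R_i>N_i(\tau_i^+-s)$, with $N_i<\ell$. Each summand is thus at most $2\sum_{k<\ell}p_k+o(1)=o(1)$. Inequality (13) completes the induction.

For regular $j\notin A$ we have $\tau_j^+=\tau_j$. The geometric tail of $N_j$ now gives $\mathbb E[N_j;Y_j<sN_j]=o(1)$. Also $\mathbb EN_j\ge1/(\pi_j\tau_j)=1/\beta-o(1)$. By Lemma 1,
$$\Delta_j\ge\mu\,\mathbb EY_j\ge\mu s(\mathbb EN_j-o(1))\ge(1-o(1))s.\qquad∎$$

## V. Optimal Defense Placement and Patrol Strategy

### A. Complete Graphs

The construction of Section III and the estimates of Section IV combine to give the main theorem.

**Theorem 9 (Co-Optimization for Complete Graphs).** *Given a complete digraph on $n$ nodes and an integer budget $n\le B\le n^2$,*
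$$\mu^*(n,B)=\frac B{n^2}-\Big(c\Big(\frac B{n^2}\Big)+o(1)\Big)\sqrt{\frac{\ln n}n}\tag{14}$$
*as $n\to\infty$, uniformly in $B$. Every balanced placement, with a suitable stride strategy, attains the same expansion.*

*Proof.* By compactness of $[0,1]$ and continuity of $c$, it suffices to treat sequences with $B/n^2\to\beta$. Lemma 2 gives the lower bound for every balanced placement, since increasing a duration cannot decrease $\mu$. If $c(\beta)=0$, Lemma 1 gives the upper bound.

Suppose $c(\beta)>0$ and take optimal pairs $(P,\boldsymbol\tau)$. They satisfy (3) by Lemmas 1 and 2. For any $0<a<c(\beta)$ and $\eta\in(0,1)$, identity (1) and Lemma 8 give
$$B-\mu^*n^2\ge\sum_j\Delta_j\ge(1-\eta-o(1))\,n\,a\sqrt{n\ln n}.$$
Let $a\uparrow c(\beta)$ and $\eta\downarrow0$. ∎

The upper bound in (14) holds on every digraph with $n$ nodes. Taking $B=n\tau$ also gives the value of the complete-graph game of [2], to the same precision, for every common duration $1\le\tau\le n$.

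### B. Complete Bipartite Graphs

**Theorem 10 (Co-Optimization for Equal Sides).** *Given a complete bipartite digraph without self-loops, with $n/2$ nodes on each side, and an integer budget $3n\le B\le n^2$, the optimum over all placements and all admissible Markov chains is*
$$\frac B{n^2}-\Big(\sqrt2\,c\Big(\frac B{n^2}\Big)+o(1)\Big)\sqrt{\frac{\ln n}n}$$
*as $n\to\infty$, uniformly in $B$.*

*Proof.* Put $k=n/2$ and call the optimum $\mu_{\rm bip}$. We claim that
$$\mu^*\big(k,\lfloor(B-k)/4\rfloor\big)\le\mu_{\rm bip}\le\mu^*\big(k,\lfloor B/4\rfloor\big).\tag{15}$$

For the upper bound, one side receives budget at most $B/2$. Start on that side and observe every second step. This gives a chain on $k$ nodes with durations $\lfloor\tau_j/2\rfloor$, whose total is at most $\lfloor B/4\rfloor$. Its capture probability is at least the original one. If one of these durations is zero, the original capture probability is zero.

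For the lower bound, take an optimal pair $(P,\boldsymbol\tau)$ for the left side of (15). Label the sides $p_1,\dots,p_k$ and $q_1,\dots,q_k$. Move from $p_i$ to $q_i$ with probability one, and from $q_i$ to $p_j$ with probability $P(i,j)$. Give $p_j$ duration $2\tau_j$ and $q_j$ duration $2\tau_j+1$, and place any remaining budget arbitrarily. A $t$-step passage from $i$ to $j$ under $P$ takes the patroller from $p_i$ or $q_i$ to $p_j$ within $2t$ steps, and to $q_j$ within $2t+1$ steps. This proves (15).

Both budgets in (15), divided by $k^2$, equal $B/n^2+O(1/n)$. Apply Theorem 9, the uniform continuity of $c$, and $\sqrt{\ln k/k}\sim\sqrt{2\ln n/n}$. ∎

## VI. Numerical Example

Take the complete graph with $n=900$ and $B=540{,}000$. The balanced placement has $\tau_j=600$, and Lemma 1 bounds the value by $2/3$. The solution of [1] has capture probability $1-(899/900)^{600}\approx0.487$. Cycling through 450 pairs of nodes, as in [2], gives $1/2$.

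Now use strides 1 and 2 with probabilities $0.42$ and $0.58$. For $d\ge11$,
$$u_d=\frac{1-(-0.58)^{d+1}}{1.58}>0.6319 .$$
The sum of 600 strides has mean 948. By Hoeffding's inequality, it is below 910 with probability at most $\exp(-2\cdot39^2/600)<0.0063$. The argument of Lemma 2 with $d_0=10$ therefore certifies a capture probability above $0.625$.

## VII. Conclusions

We determined the first two terms of the jointly optimal capture probability on complete graphs and on complete bipartite graphs with equal sides. On complete graphs, the balanced placement of [1] remains optimal up to $o(\sqrt{\ln n/n})$ when all Markov chains are allowed, while the limiting value rises from $1-\mathrm e^{-\beta}$ to $\beta$. We have not shown that balanced placement is exactly optimal at each finite $n$. That question and the case of unequal bipartite sides are left open.
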